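# Necessary and sufficient conditions for linear and quadratic sensitivity in linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Terlaky and Todorov proved that a common optimal partition makes the optimal value of a linear semi-infinite program separately affine in the cost and the right-hand side, hence quadratic under simultaneous perturbations. We replace their hypothesis by a weaker one which, for arbitrary data, is necessary and sufficient for solvability together with separate affinity on a product of convex sets. When the constraint gradients are bounded, we then characterize the problems whose value is initially quadratic along every bounded perturbation direction. Apart from Slater-type regularity, which is necessary, the characterization consists of two gap conditions on the nominal problem. For bounded gradients we also prove that, if the value is merely analytic along every bounded direction, then it is quadratic along all of them, on segments of a common length. A corresponding characterization is given for perturbations of the right-hand side alone.

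**Key words** Sensitivity analysis, linear semi-infinite programming, optimal partition, optimal value function, dual pricing.

## 1 Introduction

In linear programming (LP), a small directional change of the cost or of the right-hand side (RHS) changes the optimal value linearly, and a change of both changes it quadratically, as long as the value stays finite. We ask when a linear semi-infinite programming (LSIP) problem behaves in the same way.

The optimal partition approach to this question comes from LP (see, e.g., [1]). Yildirim [10] extended it to finite-dimensional conic problems, whose linearity regions are studied further in [9]. In LSIP, Goberna, Gómez, Guerra and Todorov [4] treated separate perturbations of the cost and the RHS. Goberna, Terlaky and Todorov [6] gave the sufficient condition for simultaneous perturbations from which we start. Basu, Martin and Ryan [2] gave sufficient conditions for *dual pricing*, a form of linearity along all feasible RHS directions in a given space. Zhang [11] rederived their results and characterized dual pricing on a particular constraint space. The last two papers concern perturbations of the RHS.

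Let $T=U\cup V$ be a disjoint union of index sets, and let $a:T\to\mathbb R^n$ be fixed. For $z\in\mathbb R^n$ and $w\in\mathbb R^T$, consider

$$
\begin{array}{lll}
P(z,w): & \text{Inf} & z'x\\
& \text{s.t.} & a_t'x\ge w_t,\ t\in U,\\
& & a_t'x=w_t,\ t\in V,
\end{array}
\qquad
\begin{array}{lll}
D(z,w): & \text{Sup} & \sum_{t}\lambda_tw_t\\
& \text{s.t.} & \sum_t\lambda_ta_t=z,\\
& & \lambda_t\ge0,\ t\in U,
\end{array}
$$

where $\lambda$ has finite support. Their values are $v(z,w)$ and $v^D(z,w)$. The primal feasible and optimal sets are $F(w)$ and $F^*(z,w)$. The nominal problem is $P=P(c,b)$, with $F=F(b)$ and $F^*=F^*(c,b)$. Norms are Euclidean on $\mathbb R^n$ and uniform on $\ell_\infty(T)$. We write $\operatorname{rint}X$ for the relative interior of $X$, $X^0$ for its positive polar, and $\operatorname{cone}X$ for the convex cone generated by $X\cup\{0\}$.

The *slacks* of $x$ are $s_t(x,w)=a_t'x-w_t$, $t\in U$, and $\sigma(x,w)=\{t\in U\mid s_t(x,w)>0\}$. For $x\in F$ we put $s(x)=s(x,b)$ and $U(x)=U\setminus\sigma(x,b)$. For $S\subset U$ let

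$$M(S)=\operatorname{cone}\{a_t,\ t\in S\}+\operatorname{span}\{a_t,\ t\in V\}.$$

Thus $M=M(U)$ is the first moment cone and $A(x)=M(U(x))$ is the active cone at $x$.

A primal-dual feasible pair $(x,\lambda)$ is *complementary* if $B=\sigma(x,w)$ and $N=\{t\in U\mid\lambda_t>0\}$ are disjoint. In that case $(B,N,U\setminus(B\cup N))$ is an *optimal partition*. We use four standard facts; see [5] and [6, Section 1 and Proposition 4] for the first three.

**(F1)** If $v(z,w)$ is finite, then $z\in\operatorname{cl}M$. If $F(w)\ne\emptyset$ and $z\in\operatorname{rint}M$, then $P(z,w)$ is solvable and $v(z,w)=v^D(z,w)$. If moreover $z\in\operatorname{int}M$, then $F^*(z,w)$ is compact.

**(F2)** A feasible pair is complementary if and only if its members are optimal and there is no duality gap.

**(F3)** If $V=\emptyset$ and $u'x\ge\mu$ on $F(w)\neq\emptyset$, then $(u,\mu)\in\operatorname{cl}\operatorname{cone}\{(a_t,w_t),\ t\in T;\ (0,-1)\}$.

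**(F4)** If $G\subset F$ is convex, $x\in\operatorname{rint}G$ and $\tilde x\in G$, then $s(\tilde x)\le\kappa s(x)$ for some $\kappa>0$. Indeed, $x$ is a proper convex combination of $\tilde x$ and a point of $G$.

The main result of [6], its Proposition 9, assumes that the problems $P(c^i,b^i)$, $i\in I$, share an optimal partition. It concludes that, on $\operatorname{conv}\{c^i\}\times\operatorname{conv}\{b^i\}$, both problems are solvable and $v=v^D$ is affine in each argument, so that $v$ is quadratic on $\operatorname{conv}\{(c^i,b^i)\}$. The hypothesis is not necessary, it requires dual solutions, and it must be checked on the perturbed problems.

We improve this result in two steps. Propositions 1 and 2 give necessary and sufficient conditions for arbitrary data, without and with dual solvability. Our main result, Proposition 5, assumes that $a$ is bounded. It decides from the nominal problem alone whether the value is quadratic along every direction in $\mathbb R^n\times\ell_\infty(T)$, and shows that analyticity along all these directions is already enough.

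Section 2 replaces partitions by ideals of slack functions. Section 3 introduces slack gaps. Sections 4, 5 and 6 treat perturbations of $c$, of $b$, and of both. Section 7 gives the conclusions.

## 2 Slack ideals and optimal partitions

A *slack ideal* is a nonempty set $J\subset\mathbb R_+^U$, closed under addition, such that $0\le g\le h\in J$ implies $g\in J$. These sets are the faces of $\mathbb R^U_+$, so the notion follows the geometric view of partitions in [10]. The ideal generated by $h\ge0$ is $[h]=\{g\mid 0\le g\le\kappa h\text{ for some }\kappa>0\}$. For infinite $U$ it records the rate at which $h$ approaches zero, and not only the support of $h$. Put

$$Q(J)=\{y\in\mathbb R^n\mid a_t'y=0\ (t\in V),\ \text{and, for some }g\in J,\ a_t'y+g_t\ge0\ (t\in U)\}.$$

We say that $P(z,w)$ *admits* $J$ if $z\in Q(J)^0$ and $s(x,w)\in J$ for some $x\in F(w)$. A problem with optimal partition $(B,N,Z)$ admits the ideal of nonnegative functions vanishing outside $B$, because $z\in M(N)$.

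**Lemma 1** *Let $x\in F(w)$.*

*(i) If $s(x,w)\in J$ and $z\in Q(J)^0$, then $x\in F^*(z,w)$.*

*(ii) If $x\in F^*(z,w)$, then $z\in Q([s(x,w)])^0$.*

**Proof:** (i) Every $\tilde x\in F(w)$ satisfies $\tilde x-x\in Q(J)$, with $g=s(x,w)$.

(ii) If $y\in Q([s(x,w)])$, then $x+y/\kappa\in F(w)$ for some $\kappa>0$, so $z'y\ge0$. □

In the next two propositions, $\{(c^i,b^i),\ i\in I\}\subset\mathbb R^n\times\mathbb R^T$ is any nonempty family, $C=\operatorname{conv}\{c^i\}$ and $W=\operatorname{conv}\{b^i\}$.

**Proposition 1** *The following statements are equivalent:*

*(i) $P(z,w)$ is solvable on $C\times W$, and $v$ is affine in each argument there.*

*(ii) The problems $P(c^i,b^i)$, $i\in I$, admit a common slack ideal $J$.*

*In that case, if $x^j\in F(b^j)$ and $s(x^j,b^j)\in J$, then*

$$v\Big(\sum_i\nu_ic^i,\sum_j\mu_jb^j\Big)=\sum_{i,j}\nu_i\mu_j\,(c^i)'x^j\tag{1}$$

*for all convex combinations. In particular, $v$ is quadratic on $\operatorname{conv}\{(c^i,b^i)\}$.*

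**Proof:** Assume (ii). Then $C\subset Q(J)^0$. The point $\sum_j\mu_jx^j$ is feasible for the RHS $\sum_j\mu_jb^j$, and its slack belongs to $J$. By Lemma 1 it is optimal for every $z\in C$. This gives (1) and (i).

Assume (i). Choose $z^0\in\operatorname{rint}C$ and $x^i\in F^*(z^0,b^i)$. The function $z\mapsto z'x^i-v(z,b^i)$ is affine and nonnegative on $C$ and vanishes at $z^0$. Hence it vanishes on $C$.

For a nonempty finite $H\subset I$, let $x^H$ and $b^H$ be the averages of the $x^i$ and the $b^i$ over $H$. Since $v(z,\cdot)$ is affine,

$$x^H\in F^*(z,b^H)\quad\text{for all }z\in C.\tag{2}$$

The ideals $J_H=[s(x^H,b^H)]$ increase with $H$. Their union $J$ is therefore a slack ideal containing every $s(x^i,b^i)$, and $Q(J)=\bigcup_HQ(J_H)$. By (2) and Lemma 1, $C\subset Q(J)^0$. □

The full conclusion of [6, Proposition 9], including dual solvability, also has an exact description.

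**Proposition 2** *The following statements are equivalent:*

*(i) $P(z,w)$ and $D(z,w)$ are solvable on $C\times W$, and $v=v^D$ is affine in each argument there.*

*(ii) There are points $x^i\in F(b^i)$ such that $c^j\in M\big(U\setminus\bigcup_{i\in H}\sigma(x^i,b^i)\big)$ for every $j\in I$ and every nonempty finite $H\subset I$.*

*For finite $I$, (ii) says that the problems $P(c^i,b^i)$ have optimal partitions $(B_i,N_i,Z_i)$ with $B_i\cap N_j=\emptyset$ for all $i,j$.*

**Proof:** Assume (i) and take the $x^i$ from the previous proof. By (2) and (F2), an optimal solution of $D(c^j,b^H)$ vanishes on $\sigma(x^H,b^H)=\bigcup_{i\in H}\sigma(x^i,b^i)$. This gives (ii).

Assume (ii), and let $z\in C$ and $w=\sum_{i\in H}\mu_ib^i\in W$. By convexity, $z$ belongs to the cone in (ii). Thus some feasible solution of $D(z,w)$ is complementary to $\sum_i\mu_ix^i$, and (F2) gives (1) and (i). For the last assertion take $H=I$. □

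**Example 1** Following [6, Example 5], consider the constraints $kx_1\ge-1$ and $kx_2\ge-1$, $k=1,2,\dots$. Let $J$ consist of the bounded nonnegative functions. Then $Q(J)=\mathbb R_+^2$. Taking $x=0$, we see that $P(z,w)$ admits $J$ for all $z\ge0$ and all bounded $w\le0$. Proposition 1 therefore covers this whole region. No optimal partition exists there when $z\neq0$ and all $w_t<0$.

## 3 Slack gaps

*From now on we assume that $\|a_t\|\le\alpha<\infty$ for all $t\in T$.* Any system can be put in this form by dividing each constraint by $\max\{1,\|a_t\|\}$. The RHS perturbations are then measured on that scale.

We consider the following Slater condition.

**(S)** The vectors $a_t$, $t\in V$, are linearly independent, and there exist $\hat x\in F$ and $\beta>0$ with $s_t(\hat x)\ge\beta$ for all $t\in U$.

This condition necessarily holds if, for each $f\in\ell_\infty(T)$, the set $F(b+\varepsilon f)$ is nonempty for all small $\varepsilon\ge0$. To see this, take for $f$ the indicator function of $U$, and then that of each point of $V$.

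Under (S) the equations can be eliminated. Write their solutions as $x=Ly+Rw_V$, where the columns of $L$ form an orthonormal basis of $\{a_t,\ t\in V\}^\perp$ and $R$ is a right inverse of the matrix of the equations. The problem in $y$ has gradients $L'a_t$, cost $L'z$ and RHS $w_t-a_t'Rw_V$. Its value differs from $v(z,w)$ by the bilinear term $z'Rw_V$. The induced linear map of perturbation directions is bounded and onto. Slacks, the distances $\operatorname{dist}(c,M(S))$, and membership of $c$ in $M(S)$ or in its interior or relative interior are unchanged. *We therefore take $V=\emptyset$ in the rest of the paper*, noting that Proposition 5 carries over to arbitrary $V$ by this reduction.

The *slack gap* at $x\in F$ is

$$\gamma(x)=\inf\{s_t(x)\mid s_t(x)>0\},\qquad\inf\emptyset=+\infty.$$

A positive lower bound on the nonzero slacks already appears among the sufficient conditions of [4]. Our first aim is to show that such a bound is necessary.

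Call a function $\varphi$ of $\varepsilon\ge0$ *tame* if, for some integer $m\ge1$, $\varphi(\varepsilon^m)$ is finite and equal to a convergent power series for all small $\varepsilon\geq 0$. Polynomials and functions analytic at $0$ are tame. Considering the first nonzero term of the series gives the following rule.

**(T)** If $\varphi$ is tame, $p$ is a polynomial, and along some sequence $\varepsilon_k\downarrow0$ we have $\varphi(\varepsilon_k)-p(\varepsilon_k)=O(\varepsilon_k^j)$ for every $j$, then $\varphi=p$ near $0$.

Our test directions are built from the bounded continuous function

$$\psi(r)=\begin{cases}0,&r\le0,\\ r\log(1/r),&0<r\le1/e,\\ 1/e,&r\ge1/e.\end{cases}$$

For $\mu,\varepsilon>0$, differentiation gives

$$\max_{r\ge0}\{\varepsilon\psi(r)-\mu r\}=\varepsilon e^{-1-\mu/\varepsilon},\tag{3}$$

and the maximum is attained in $[0,1/e]$.

**Lemma 2** *Assume (S). Let $d\in\mathbb R^n$ and $G$ be such that $c+\varepsilon d\in\operatorname{rint}M$ and $F^*(c+\varepsilon d,b)=G$ for all small $\varepsilon>0$. Let $x\in\operatorname{rint}G$ and $f_t=\psi(s_t(x))$. If $\varepsilon\mapsto v(c+\varepsilon d,b+\varepsilon f)$ is tame, then $\gamma(x)>0$.*

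**Proof:** Put $\theta=\beta^{-1}\varepsilon e^{-1-1/(2\varepsilon)}$. For small $\varepsilon$ we have $\theta\le1/2$, and (3) gives

$$s_t(x+\theta(\hat x-x))\ge\tfrac12s_t(x)+\theta\beta\ge\varepsilon f_t.$$

Since $f\ge0$, we also have $F(b+\varepsilon f)\subset F$. Hence

$$0\le v(c+\varepsilon d,b+\varepsilon f)-(c+\varepsilon d)'x\le\theta\,(c+\varepsilon d)'(\hat x-x).$$

By (T), the middle term vanishes for all small $\varepsilon>0$. Fix such an $\varepsilon$. By (F1), $P(c+\varepsilon d,b+\varepsilon f)$ has an optimal solution $\tilde x$, which must belong to $G$. Then (F4) gives $\varepsilon\psi(s_t(x))\le s_t(\tilde x)\le\kappa s_t(x)$ for all $t$. Thus every positive $s_t(x)$ is at least $\min\{e^{-1},e^{-\kappa/\varepsilon}\}$. □

**Lemma 3** *If $x\in\operatorname{rint}F^*(z,b)$ and $\gamma(x)>0$, then $z\in\operatorname{rint}A(x)$.*

**Proof:** Otherwise, proper separation [8, Section 11] gives $y\in A(x)^0$ with $z'y\le0$, such that either $z'y<0$ or $a_t'y>0$ for some $t\in U(x)$. Since $\gamma(x)>0$ and $a$ is bounded, $x+\tau y\in F$ for small $\tau>0$. Hence $z'y=0$ and $x+\tau y$ is optimal. By (F4), $a_t'y=0$ for all $t\in U(x)$, a contradiction. □

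**Lemma 4** *Assume (S). Let $x\in F$ satisfy $\gamma(x)>0$ and $c\in\operatorname{rint}A(x)$. Put $E=\operatorname{span}A(x)$ and*

$$h(z,f)=\inf\{z'y\mid a_t'y\ge f_t,\ t\in U(x)\}.\tag{4}$$

*There is $\rho>0$ such that, for $z\in E$, $f\in\ell_\infty(T)$ and $\varepsilon\ge0$ with $\|z-c\|\le\rho$ and $\varepsilon\|f\|\le\rho$, the number $h(z,f)$ is finite and*

$$v(z,b+\varepsilon f)=z'x+\varepsilon h(z,f).$$

**Proof:** Choose $r>0$ such that $A(x)$ contains the closed ball of $E$ with center $c$ and radius $2r$. Let $z\in E$ with $\|z-c\|\le r$. Then $z'u\ge r\|u\|$ for all $u\in A(x)^0\cap E$. Also $z\in A(x)$, so $x\in F^*(z,b)$, which settles the case $\varepsilon=0$.

In (4) we may restrict $y$ to $E$. Let $y^0$ be the orthogonal projection of $\|f\|(\hat x-x)/\beta$ onto $E$. Then $a_t'y^0\ge\|f\|$ on $U(x)$, so $y^0$ is feasible. If $y\in E$ is feasible and $z'y\le z'y^0$, then $y+y^0\in A(x)^0\cap E$, whence $r\|y+y^0\|\le2z'y^0$. Thus (4) has a minimizer $y$ with $\|y\|\le\kappa\|f\|$, where $\kappa$ does not depend on $z$ or $f$.

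For $\varepsilon>0$, the point $x+\varepsilon y$ solves the relaxation of $P(z,b+\varepsilon f)$ with index set $U(x)$. It satisfies the other constraints when $(\alpha\kappa+1)\varepsilon\|f\|\le\gamma(x)$. □

## 4 Perturbing $c$

We show that a positive slack gap at a relative interior point of a compact optimal set makes it a set of weak sharp minima in the sense of Burke and Ferris [3]. The usual consequence for cost perturbations, familiar in LP from [7], will be needed in Section 6.

**Proposition 3** *Let $z\in\operatorname{int}M$ and $G=F^*(z,b)$, and suppose that $\gamma(x)>0$ for some $x\in\operatorname{rint}G$. Then, for all $d$ in a neighborhood of $0$,*

$$F^*(z+d,b)=\operatorname{argmin}\{d'u\mid u\in G\}.$$

**Proof:** The set $G$ is compact by (F1). Let $\pi$ be the orthogonal projection onto $\operatorname{span}A(x)$. By Lemma 3 there is $r>0$ with $z'y\ge r\|\pi y\|$ for all $y\in A(x)^0$. Put $\gamma_0=\min\{1,\gamma(x)\}$. Given $\tilde x\in F$, set

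$$y=\tilde x-x\in A(x)^0,\qquad\theta=\frac{\alpha\|\pi y\|}{\gamma_0},\qquad p=x+\frac{y-\pi y}{1+\theta}.$$

For $t\in U(x)$ we have $s_t(p)=0$. For the other indices,

$$(1+\theta)s_t(p)=\theta s_t(x)+s_t(\tilde x)-a_t'\pi y\ge0.$$

Since $z'p=z'x$, it follows that $p\in G$. From $\tilde x-p=\pi y+\theta(p-x)$ we obtain

$$\|\tilde x-p\|\le\kappa\,z'(\tilde x-p),\qquad\kappa=r^{-1}\big(1+\alpha\gamma_0^{-1}\operatorname{diam}G\big).$$

If $\|d\|<1/\kappa$ and $\tilde x\notin G$, this gives $(z+d)'\tilde x>(z+d)'p$. The conclusion follows because $z'u$ is constant on $G$. □

## 5 Perturbing $b$

The relevant condition here is a uniform version of strict complementarity.

**(G0)** There is a feasible point $x$ with $\gamma(x)>0$ and $c\in\operatorname{rint}A(x)$.

To include problems without optimal solutions, we apply (G0) to an auxiliary problem. Assume (S) and that $v(c,b)$ is finite, and put

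$$\Gamma=\operatorname{cl}\{(a_t,b_t),\ t\in T\},\qquad\widehat M=\operatorname{cone}\{p\mid(p,q)\in\Gamma\}.$$

The next proof shows that $c\in\widehat M$. Let $\Phi$ be the smallest face of $\widehat M$ containing $c$, and let $\Gamma_c=\{(p,q)\in\Gamma\mid p\in\Phi\}$. Define

$$\widehat P:\quad\text{Inf}\ \ c'x\quad\text{s.t.}\quad p'x\ge q,\ \ (p,q)\in\Gamma_c.$$

This problem has bounded gradients and satisfies (S). Its first moment cone is $\Phi$, and $c\in\operatorname{rint}\Phi$ [8, Section 18]. Its index set may be empty if $c=0$, in which case (G0) holds trivially.

For $f\in\ell_\infty(T)$ put $\Gamma^f=\operatorname{cl}\{(a_t,b_t,f_t),\ t\in T\}$ and $\hat f(p,q)=\max\{r\mid(p,q,r)\in\Gamma^f\}$. Then $\|\hat f\|\le\|f\|$ and $\widehat{\varepsilon f}=\varepsilon\hat f$ for $\varepsilon\ge0$. Let $\hat v(\hat f)$ be the value of $\widehat P$ after $\hat f$ is added to its RHS.

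**Lemma 5** *If (S) holds, $v(c,b)$ is finite and $\|f\|<\beta$, then $v(c,b+f)=\hat v(\hat f)$.*

**Proof:** Put $w=b+f$ and $\nu_t=a_t'\hat x-w_t\ge\beta-\|f\|>0$. In particular $v(c,w)<+\infty$. The set

$$X=\operatorname{cl}\big(\{(a_t,w_t)/\nu_t,\ t\in T\}\cup\{(0,-1)\}\big)$$

is compact and lies in the hyperplane $\{(p,q)\mid p'\hat x-q=1\}$. Hence $\operatorname{cone}X$ is closed. Along a sequence with $\nu_t\to\infty$, the points $(a_t,w_t)/\nu_t$ tend to $(0,-1)$. Every other point of $X$ is therefore a positive multiple of some $(p,q+r)$ with $(p,q,r)\in\Gamma^f$.

If $v(c,w)$ is finite, (F3) now gives finitely many $\lambda_i>0$ and $(p^i,q_i,r_i)\in\Gamma^f$ with

$$c=\sum_i\lambda_ip^i,\qquad v(c,w)\le\sum_i\lambda_i(q_i+r_i).$$

The case $f=0$ shows that $c\in\widehat M$. Since $\Phi$ is a face, every $p^i$ belongs to $\Phi$, and weak duality yields $v(c,w)\le\hat v(\hat f)$. This inequality is trivial if $v(c,w)=-\infty$. The reverse inequality holds because each $x\in F(w)$ satisfies $p'x\ge q+r$ on $\Gamma^f$. □

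**Proposition 4** *Let $a$ be bounded and $V=\emptyset$. The following statements are equivalent:*

*(i) For every $f\in\ell_\infty(T)$, the function $\varepsilon\mapsto v(c,b+\varepsilon f)$ is tame.*

*(ii) There is $\rho>0$ such that $v(c,\cdot)$ is finite and affine on $[b,b+f]$ whenever $\|f\|\le\rho$.*

*(iii) Condition (S) holds, $v(c,b)$ is finite, and $\widehat P$ satisfies (G0).*

*If $c\in\operatorname{rint}M$, then $\widehat P$ can be replaced by $P$ in (iii).*

**Proof:** Clearly (ii) implies (i). Statement (iii) implies (ii) by Lemma 5 and by Lemma 4, applied to $\widehat P$ with $z=c$.

Assume (i). Then (S) holds and $v(c,b)$ is finite. By (F1), $\widehat P$ is solvable. Take $x$ in the relative interior of its optimal set, and let $f_t=\psi(a_t'x-b_t)$. By continuity, $\hat f(p,q)=\psi(p'x-q)$. By Lemma 5, $\varepsilon\mapsto\hat v(\varepsilon\hat f)$ is tame. Lemma 2 with $d=0$ and Lemma 3, both applied to $\widehat P$, give (G0).

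If $c\in\operatorname{rint}M$, Lemmas 2–4 apply to $P$ itself in the same way. □

Suppose that $b$ is also bounded, and let $a^1,\dots,a^n\in\ell_\infty(T)$ be the coordinates of $a$. Dual pricing on $\ell_\infty(T)$, in the sense of [2], means the following. For each $f\in\ell_\infty(T)$ with $F(b+f)\neq\emptyset$, some positive linear functional $\ell$ on $\ell_\infty(T)$ satisfies $\ell(a^j)=c_j$ for all $j$ and $v(c,b+\varepsilon f)=\ell(b+\varepsilon f)$ for all small $\varepsilon\ge0$.

**Corollary 1** *Let $V=\emptyset$, let $a$ and $b$ be bounded, and assume (S) and that $v(c,b)$ is finite. Then dual pricing holds on $\ell_\infty(T)$ if and only if $\widehat P$ satisfies (G0).*

**Proof:** By (S), every bounded direction is feasible after scaling, so dual pricing implies Proposition 4(i).

Conversely, assume (G0) for $\widehat P$. The convex function $v(c,\cdot)$ is finite and bounded above by $c'\hat x$ near $b$, hence continuous at $b$. Given $f$, take a subgradient $\ell$ at $b$ such that $\ell(f)$ is the directional derivative along $f$. Monotonicity of $v(c,\cdot)$ makes $\ell$ positive, and homogeneity gives $\ell(b)=v(c,b)$. The identity $v(c,b\pm a^j)=v(c,b)\pm c_j$ gives $\ell(a^j)=c_j$. Now apply Proposition 4(ii). □

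## 6 Perturbing $c$ and $b$

Suppose that $F^*\ne\emptyset$, and let $U^*=\bigcap_{x\in F^*}U(x)$. By (F4), $U^*=U(\bar x)$ for every $\bar x\in\operatorname{rint}F^*$. We need a primal and a dual gap condition.

**(G1)** $\gamma(x)>0$ for every $x\in F^*$.

**(G2)** There is $\eta>0$ such that, for every $S\subset U^*$, $\operatorname{dist}(c,M(S))<\eta$ implies $c\in M(S)$.

Both involve only the nominal problem, and both hold when $T$ is finite. We first show how a failure of (G2) appears in the value function.

**Lemma 6** *Assume (S), and let $\bar x\in\operatorname{rint}F^*$ satisfy $\gamma(\bar x)>0$. If (G2) fails, there are $d\in\mathbb R^n$ and a continuous $g:\mathbb R^n\to\mathbb R$ such that, for $f_t=g(a_t)$, the function $\varepsilon\mapsto v(c+\varepsilon d,b+\varepsilon f)$ is not tame.*

**Proof:** By Lemma 3, Lemma 4 applies at $\bar x$. Let $\Pi=\operatorname{cl}\{a_t,\ t\in U^*\}$. This compact set spans $E=\operatorname{span}A(\bar x)$, and $p'(\hat x-\bar x)\ge\beta$ for all $p\in\Pi$.

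*Choice of a basis.* There are sets $S_k\subset U^*$ and points $z^k\in M(S_k)$ with $c\notin M(S_k)$ and $z^k\to c$. In particular $c\ne0$. By Carathéodory's theorem, for large $k$,

$$z^k=\sum_{i=1}^n\lambda_{ki}p^{ki},\qquad\lambda_{ki}\ge0,\quad p^{ki}\in\{a_t,\ t\in S_k\}.$$

Multiplying by $\hat x-\bar x$ shows that the coefficients are bounded. Passing to a subsequence, we get $p^{ki}\to p^i\in\Pi$ and $c\in\operatorname{cone}\{p^1,\dots,p^n\}$. After discarding some of these vectors and renumbering,

$$c=\sum_{i=1}^m\mu_ip^i,\qquad\mu_i>0,$$

with $m\geq1$ and $p^1,\dots,p^m$ linearly independent.

For large $k$, the vectors $p^{k1},\dots,p^{km}$ cannot all lie in $\operatorname{span}\{p^1,\dots,p^m\}$. Otherwise they would form a basis of that space in which $c$ has positive coordinates, contrary to $c\notin M(S_k)$. After taking a subsequence and renumbering, $q^k:=p^{k1}$ lies outside this span for every $k$.

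Extend $p^1,\dots,p^m$ to a basis $p^1,\dots,p^l$ of $E$ by vectors of $\Pi$. Then $l>m$. Let $y^1,\dots,y^l$ be the dual basis of $E$, and put $\xi_i(u)=u'y^i$. After a further subsequence and renumbering,

$$\tau_k:=\max_{i>m}|\xi_i(q^k)|=\zeta\,\xi_l(q^k)>0$$

for a fixed sign $\zeta\in\{-1,1\}$. Since $q^k\to p^1$, we have $\tau_k\to0$.

*The cost direction.* For large $k$, define

$$d=\sum_{m<i<l}p^i+\zeta p^l,\qquad\nu_k=\frac{\mu_1}{\xi_1(q^k)}>0,\qquad\varepsilon_k=\nu_k\tau_k\to0.$$

The coordinates $1$ and $l$ of $c+\varepsilon_kd-\nu_kq^k$ vanish. For $1<i\le m$, coordinate $i$ tends to $\mu_i>0$. For $m<i<l$, it equals $\nu_k(\tau_k-\xi_i(q^k))\ge0$. Hence, for large $k$,

$$c+\varepsilon_kd\in\nu_kq^k+\operatorname{cone}\{p^i,\ 1<i<l\}.\tag{5}$$

*The RHS direction.* Put

$$y(r)=ry^1-\zeta\psi(r)y^l,\qquad g(u)=\min_{0\le r\le1/e}u'y(r),\qquad f_t=g(a_t).$$

The function $g$ is continuous and positively homogeneous, and it depends only on $\xi_1$ and $\xi_l$. Each $y(r)$ is feasible in (4), so $h(c+\varepsilon_kd,f)\le g(c+\varepsilon_kd)$.

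Conversely, by continuity, every $y$ feasible in (4) satisfies $p'y\ge g(p)$ for all $p\in\Pi$. Since $g(p^i)=0$ for $1<i<l$, relation (5) gives

$$(c+\varepsilon_kd)'y\ge\nu_kg(q^k)=g(c+\varepsilon_kd).$$

Together with (3), this yields

$$h(c+\varepsilon_kd,f)=\min_{0\le r\le 1/e}\{\mu_1r-\varepsilon_k\psi(r)\}=-\varepsilon_ke^{-1-\mu_1/\varepsilon_k}.$$

By Lemma 4, for large $k$,

$$v(c+\varepsilon_kd,b+\varepsilon_kf)-(c+\varepsilon_kd)'\bar x=-\varepsilon_k^2e^{-1-\mu_1/\varepsilon_k}.$$

The right side is nonzero and is $O(\varepsilon_k^j)$ for every $j$. By (T), the value is not tame along $(d,f)$. □

We can now prove the main result.

**Proposition 5** *Let $a$ be bounded, with $V$ arbitrary. The following statements are equivalent:*

*(i) For every $(d,f)\in\mathbb R^n\times\ell_\infty(T)$, the function $\varepsilon\mapsto v(c+\varepsilon d,b+\varepsilon f)$ is tame.*

*(ii) For every such $(d,f)$, this function is a polynomial of degree at most two on some interval $[0,\varepsilon_0]$, $\varepsilon_0>0$.*

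*(iii) There is $\rho>0$ such that, whenever $\|d\|,\|f\|\le\rho$, the problem $P(z,w)$ is solvable on $[c,c+d]\times[b,b+f]$ and $v$ is affine in each argument there.*

*(iv) There is $\rho>0$ such that, whenever $\|d\|,\|f\|\le\rho$, the problems $P$ and $P(c+d,b+f)$ admit a common slack ideal.*

*(v) Conditions (S), $c\in\operatorname{int}M$, (G1) and (G2) hold.*

*In that case $v=v^D$ near $(c,b)$, and $F^*$ is a polytope. If $V=\emptyset$, it suffices in (i) to consider the bounded $f$ of the form $f_t=\phi(a_t,b_t)$ with $\phi$ continuous.*

**Proof:** Proposition 1 gives (iv) ⇒ (iii), and (iii) ⇒ (ii) ⇒ (i) are clear. Both (i) and (v) imply (S), so in the two remaining implications we may eliminate the equations as in Section 3.

*(i) ⇒ (v).* For every $d$, the value $v(c+\varepsilon d,b)$ is finite for small $\varepsilon$. By (F1), $c\in\operatorname{int}\operatorname{cl}M=\operatorname{int}M$, so $F^*$ is nonempty and compact. Lemma 2 with $d=0$ gives $\gamma>0$ on $\operatorname{rint}F^*$. Lemma 6 then gives (G2).

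To prove (G1), put $G_d=\operatorname{argmin}\{d'u\mid u\in F^*\}$. By Proposition 3 there is $\rho_0>0$ such that

$$c+d\in\operatorname{int}M\quad\text{and}\quad F^*(c+d,b)=G_d\qquad\text{if }\|d\|<\rho_0.\tag{6}$$

Since $G_{\varepsilon d}=G_d$ for $\varepsilon>0$, Lemma 2 shows that $\gamma>0$ on $\operatorname{rint}G_d$ for every $d$.

Given $x\in F^*=G_0$, choose a set $G_d$ of least dimension containing $x$, with $\|d\|<\rho_0$. Suppose that $x\notin\operatorname{rint}G_d$. Then some linear function $\tilde d'u$, nonconstant on $G_d$, attains its minimum over $G_d$ at $x$. By (6) and Proposition 3 at $z=c+d$, for small $\tau>0$,

$$G_{d+\tau\tilde d}=F^*(c+d+\tau\tilde d,b)=\operatorname{argmin}\{\tilde d'u\mid u\in G_d\}.$$

This set contains $x$ and has smaller dimension than $G_d$, a contradiction. Thus $x\in\operatorname{rint}G_d$ and $\gamma(x)>0$.

When $V=\emptyset$, all the RHS directions used, including the constant one that gives (S), are continuous functions of $(a_t,b_t)$.

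*(v) ⇒ (iv).* Suppose that (iv) fails. Then there are $z^k\to c$ and $w^k$ with $\|w^k-b\|\to0$ such that $P$ and $P(z^k,w^k)$ admit no common slack ideal. By (S) and (F1), for large $k$ we can choose $x^k\in F^*(z^k,w^k)$. Fix $\bar x\in\operatorname{rint}F^*$.

We first extract a limit of the $x^k$. With $\theta_k=\|w^k-b\|/\beta$, for large $k$ we have

$$\bar x+\theta_k(\hat x-\bar x)\in F(w^k),\qquad u^k:=\frac{x^k+\theta_k\hat x}{1+\theta_k}\in F.$$

It follows that $\limsup_k(z^k)'u^k\le v(c,b)$. If $(u^k)$ were unbounded, $F$ would have a unit recession direction $y$ with $c'y\le0$, contrary to the compactness of $F^*$. Along a subsequence, therefore, $u^k$ and $x^k$ converge to some $x\in F^*$.

Using (G1), put

$$\delta_0=\tfrac12\min\{1,\gamma(x)\},\qquad\bar\gamma=\min\{1,\gamma(\bar x)\},\qquad\kappa=1+\alpha\|\bar x-x\|/\bar\gamma.$$

Fix $k$ so large that

$$\|w^k-b\|+\alpha\|x^k-x\|<\delta_0,\qquad\kappa\|z^k-c\|<\eta.$$

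For $0<\delta\le\delta_0$ let $S_\delta=\{t\mid s_t(x^k,w^k)\le\delta\}$. We claim that

$$S_\delta\subset U(x),\qquad z^k\in\operatorname{cl}M(S_\delta),\qquad c\in M(S_\delta).\tag{7}$$

The first assertion holds because $s_t(x)<2\delta_0\le\gamma(x)$ for $t\in S_\delta$. If the second failed, some $y\in M(S_\delta)^0$ would satisfy $(z^k)'y<0$. The constraints outside $S_\delta$ have slack greater than $\delta$ at $x^k$, so $y$ would be a feasible descent direction there, which is impossible.

For the third assertion, use the second to choose $u=\sum_{t\in S_\delta}\lambda_ta_t$, with $\lambda\ge0$ of finite support, such that $\kappa\|u-c\|<\eta$. Since $S_\delta\subset U(x)$ and $c'\bar x=c'x$,

$$\bar\gamma\sum_{t\in S_\delta\setminus U^*}\lambda_t\le\sum_{t\in S_\delta}\lambda_ts_t(\bar x)=u'(\bar x-x)=(u-c)'(\bar x-x).$$

Deleting from $u$ the terms with $t\notin U^*$ therefore gives

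$$\operatorname{dist}(c,M(S_\delta\cap U^*))\le\kappa\|u-c\|<\eta.$$

By (G2), $c\in M(S_\delta\cap U^*)$. This proves (7).

For $g\in\mathbb R_+^U$ write $\omega_g(\delta)=\sup_{t\in S_\delta}g_t$, with value $0$ if $S_\delta=\emptyset$. Then

$$J=\{g\in\mathbb R_+^U\mid\omega_g(\delta)\to0\text{ as }\delta\downarrow0\}$$

is a slack ideal. It contains $s(x^k,w^k)$ by definition and $s(x,b)$ by (7).

Let $y\in Q(J)$, with $a_t'y+g_t\ge0$ for all $t$ and $g\in J$. Since $a_t'(\hat x-x)\ge\beta$ on $U(x)$, for small $\delta$ we have

$$y+\beta^{-1}\omega_g(\delta)(\hat x-x)\in M(S_\delta)^0.$$

By (7), this vector has nonnegative inner product with both $c$ and $z^k$. Letting $\delta\downarrow0$ gives $c,z^k\in Q(J)^0$. Hence $P$ and $P(z^k,w^k)$ both admit $J$, a contradiction.

*Remaining assertions.* The equality $v=v^D$ near $(c,b)$ follows from (S) and (F1). If $x,\tilde x\in F^*$ are distinct and $2\alpha\|\tilde x-x\|<\gamma(x)$, then $2\tilde x-x\in F^*$, so $\tilde x$ is not extreme. Thus each point of $F^*$ has a neighborhood containing at most one extreme point of $F^*$. By compactness there are finitely many extreme points, and $F^*$ is a polytope. □

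For continuous problems on a connected index set, such as an interval, the answer is negative apart from trivial cases.

**Corollary 2** *Let $T=U$ be a connected topological space, let $a$ be bounded and continuous, and let $b$ be continuous. If $n\ge2$ and $c\ne0$, there are $d\in\mathbb R^n$ and a bounded continuous $f$ such that $\varepsilon\mapsto v(c+\varepsilon d,b+\varepsilon f)$ is not tame.*

**Proof:** Otherwise Proposition 5(v) holds. Let $\bar x\in\operatorname{rint}F^*$. By (G1), the set $U^*=U(\bar x)$ is open and closed. It is nonempty because $0\neq c\in A(\bar x)$ by Lemma 3. Hence $U^*=T$, and $a_t'(\hat x-\bar x)\ge\beta$ for all $t$.

Consider $\Delta(t_1,\dots,t_n)=\operatorname{dist}(c,M(\{t_1,\dots,t_n\}))$. The nearest point of this cone has norm at most $\|c\|$, so its coefficients lie in the fixed interval $[0,\|c\|\,\|\hat x-\bar x\|/\beta]$. Thus $\Delta$ is continuous on the connected space $T^n$. It vanishes somewhere by Carathéodory's theorem, and it omits $(0,\eta)$ by (G2). Hence $\Delta\equiv0$.

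Taking $t_1=\dots=t_n$ shows that every $a_t$ is a positive multiple of $c$. This contradicts $\operatorname{int}M\ne\emptyset$. □

The next example shows that Proposition 5 applies where the perturbed problems have no optimal partition at all.

**Example 2** Let $T\subset\mathbb R^2$ be the union of the open discs of radius $1/4$ centered at the three cube roots of unity. Put $a_t=(1,t)$, $b=0$ and $c=(1,0,0)$.

A triangle with one vertex in each disc contains the disc of radius $1/4$ about the origin, because its support function is at least $1/2-1/4$ at every unit vector. Hence $c\in\operatorname{int}M$, $F^*=\{0\}$ and $U^*=T$, and both (S) and (G1) hold. If $S$ meets all three discs, then $c\in M(S)$. Otherwise $M(S)$ lies in one of three closed cones that miss $c$. So (G2) holds, and the value is initially quadratic along every bounded direction.

Now let $f_t$ be the distance from $t$ to the center of its disc. For $z$ near $c$ and $\varepsilon>0$, we have $v^D(z,\varepsilon f)=\varepsilon z_1/4$. This value is not attained, since $f_t<1/4$ for all $t$. Thus, for any $d$ and all small $\varepsilon>0$, the problem $P(c+\varepsilon d,b+\varepsilon f)$ has no optimal partition.

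**Example 3** Neither gap condition can be omitted. Both problems below satisfy (S), $c\in\operatorname{int}M$ and (G0), so their values are initially affine along every bounded RHS direction.

(a) Let $T=[-1,1]$, $a_t=(1,t)$, $b=0$ and $c=(1,0)$. Then (G1) holds and (G2) fails. For $d=(0,1)$ and $f_t=-t^2$ we get $v(c+\varepsilon d,b+\varepsilon f)=-\varepsilon^3$ on $[0,1]$. In particular, a single tame direction need not be a quadratic one.

(b) Minimize $x_3$ subject to $x_3\ge0$ and $x_1\cos t+x_2\sin t\ge-1$, $t\in[0,2\pi]$. Here $U^*$ is a singleton, so (G2) holds. Condition (G1) fails on the rim of the optimal disc.

**Example 4** The boundedness of $a$ cannot be omitted either. In $\mathbb R^2$ take the constraints $k(u'x+1)\ge-1$, indexed by the unit vectors $u$ and $k=1,2,\dots$. For $\|f\|\le1$, the set $F(b+f)$ is the unit disc, so $v(z,b+f)=-\|z\|$. For $c\ne0$, statement (i) of Proposition 5 holds and (ii) fails.

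## 7 Conclusions

The sufficient condition of [6] has been replaced by characterizations of two kinds.

1. For a prescribed family of perturbations and arbitrary data, a common slack ideal is equivalent to solvability together with separate affinity of the value. For a finite family, adding dual solvability and zero duality gap leads to the condition $B_i\cap N_j=\emptyset$. The partitions need not coincide.

2. For bounded gradients, the behavior along all bounded directions is determined by conditions on the nominal data. Besides the regularity needed for finite values, RHS perturbations require (G0) for $\widehat P$, and simultaneous perturbations require (G1) and (G2). If these conditions hold, the linear or quadratic formula is exact within a radius independent of the direction. If they fail, there is a direction along which the value has no convergent expansion in powers of $\varepsilon^{1/m}$, for any $m$.

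We have not characterized quadratic behavior along a single prescribed direction without separate affinity on the associated rectangle. Nor have we characterized the behavior along all uniformly bounded directions when the gradients are unbounded and not rescaled. Examples 3(a) and 4 show that analyticity does not force quadratic behavior in either setting.
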